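# Tight Adaptivity Bounds for Submodular Maximization under $p$-System Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data summarization and related learning tasks ask to maximize a submodular function under side constraints. On large inputs, a main cost is the number of sequential rounds of function evaluations. We determine this number for $p$-system constraints. For $n$ points and feasible sets of size at most $r$, let
$$R=\left\lceil \frac{\log n}{\log\left(2p\,\log n/\log r\right)}\right\rceil .$$
For every fixed $\varepsilon>0$, we give a $(1+\varepsilon)(p+2+1/p)$-approximation for non-monotone objectives that uses $O(R)$ rounds and $O(nR\log r)$ evaluations. The best previous parallel algorithm has ratio $p+O(\sqrt p)$ and uses $O(\sqrt p\log^2 n)$ rounds. Our bound decreases with $p$. It is $o(\log n)$ when $p\to\infty$ or $r=n^{o(1)}$, and it is constant when $p=n^{\Omega(1)}$.

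We also prove a matching lower bound. If $p\ge2$ and $r\ge \mathrm{poly}(p,\log n)$, then every ratio below $(1-\varepsilon)p^2$ requires $\Omega(R)$ rounds, even for monotone objectives.

## 1 Introduction

Submodular functions model diversity and information in tasks such as video summarization and experimental design. These objectives are often non-monotone, and a solution must usually obey several restrictions at once. The class of $p$-systems captures many such restrictions.

For monotone objectives, the greedy algorithm is a $(p+1)$-approximation on a $p$-system (Fisher et al., 1978). For non-monotone objectives, Gupta et al. (2010) obtained a ratio of about $3p$. Feldman et al. (2020) obtained $p+O(\sqrt p)$, ruled out ratios below $p+1/2$, and asked whether the $\sqrt p$ term is necessary. Han et al. (2021) reached $(1+\sqrt p)^2$. A recent random-order streaming algorithm of Aggarwal (2026) gives $p+(1+o(1))\ln p$ in polynomial time. All of these algorithms are sequential.

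Balkanski and Singer (2018) proposed to measure parallel time by *adaptivity*, the number of rounds of function evaluations. They showed that a constant ratio needs $\Omega(\log n/\log\log n)$ rounds under a cardinality constraint. Poly-logarithmic adaptivity was then achieved for matroids and matchoids (Balkanski et al., 2019; Chekuri and Quanrud, 2019).

For $p$-systems, Quinzan et al. (2021) stated a $(p+O(\sqrt p))$-approximation with $O(\sqrt p\log n\log\frac rp\log r)$ rounds, and asked for bounds that do not depend on $p$. Cui et al. (2023) reported errors in that analysis. They proved the ratio $(1+\sqrt{p+1})^2$ for a different algorithm, with $O(\sqrt p\log^2 n)$ rounds.

| Algorithm | Approx. | Adaptivity | Query complexity |
|---|---|---|---|
| **This work, all $p$** | $p+2+1/p$ | $O(R)$ | $O(nR\log r)$ |
| **This work, $p\ge p_0(\varepsilon)$** | $p$ | $O(\lceil\log n/\log p\rceil)$ | $O(n\lceil\log n/\log p\rceil)$ |
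| Cui et al. (2023) | $(1+\sqrt{p+1})^2$ | $O(\sqrt p\log^2 n)$ | $\tilde O(\sqrt p\,n^2)$ |
| Cui et al. (2023) | $(1+\sqrt{p+1})^2$ | $O(\sqrt p\log^3 n)$ | $\tilde O(\sqrt p\,n)$ |
| Quinzan et al. (2021), as stated | $p+O(\sqrt p)$ | $O(\sqrt p\log n\log\frac rp\log r)$ | $O(\sqrt p\,n\log n\log\frac rp\log r)$ |
| Aggarwal (2026) | $p+(1+o(1))\ln p$ | sequential | polynomial |
| **Lower bound, this work** | below $(1-\varepsilon)p^2$ | $\Omega(R)$ | any polynomial |

*Table 1: Non-monotone maximization on $p$-systems for fixed $\varepsilon$. The ratios of the algorithms omit a factor $1+\varepsilon$.*

**Our contribution.** For fixed $\varepsilon$, we improve the ratio, the adaptivity and the query complexity in the main result of Quinzan et al. (2021), and we answer their question. We also show that our adaptivity is optimal in $n$, $r$ and $p$ simultaneously, for $p\ge3$ and $r\ge\mathrm{poly}(p,\log n)$. In particular, for constant $p\geq 3$ and $r=n^{\Omega(1)}$, the answer is $\Theta(\log n)$, which exceeds the bound of Balkanski and Singer.

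We build on the following ideas from earlier work.

- Decreasing thresholds are due to Badanidiyuru and Vondrák (2014). Balkanski et al. (2019) evaluate all prefixes of a feasible sequence in one round. Chen and Kuhnle (2020) keep such a sequence together with its subset of good points.
- Raising the sampling rates of points that would improve a solution goes back to Clarkson (1995). Related sampling arguments appear in Kumar et al. (2015) and Barbosa et al. (2016). Ghaffari (2016) lets each point adjust its own rate, and Bar-Yehuda et al. (2017) speed this up with large update factors.
- Feldman et al. (2020) grow several solutions together. Our prices play a role similar to the discounted scores of Aggarwal (2026).
- Our lower bound uses the hidden layers of Balkanski and Singer (2018) and the hidden feasible set of Badanidiyuru and Vondrák (2014). Buchbinder et al. (2026) use a layered $p$-system to obtain a gap of order $p^2$ in streaming.

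Section 2 defines the problem and Section 3 describes the algorithms. Sections 4–6 state the results, and Section 7 concludes. The proofs are in the appendix.

## 2 Problem Description

**Submodularity.** We write $S+e$ for $S\cup\{e\}$, and $f(e\mid S)=f(S+e)-f(S)$.

**Definition 1.** A function $f:2^V\to\mathbb R_{\ge0}$ is *submodular* if $f(e\mid S)\ge f(e\mid U)$ whenever $S\subseteq U\subseteq V$ and $e\notin U$.

**$p$-Systems.** Let $\mathcal I\subseteq 2^V$ be non-empty and closed under taking subsets. Its members are called *feasible*. A *base* of $X\subseteq V$ is an inclusion-wise maximal feasible subset of $X$.

**Definition 2.** For an integer $p\ge1$, the family $\mathcal I$ is a *$p$-system* if $|Y|\le p|S|$ for any two bases $S,Y$ of the same set.

**Problem 1.** Given a value oracle for a submodular $f:2^V\to\mathbb R_{\ge0}$ and an independence oracle for a $p$-system $\mathcal I$, maximize $f(S)$ over $S\in\mathcal I$.

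**Adaptivity.** A *round* is a batch of value queries, all chosen before any of them is answered. As in Quinzan et al. (2021), adaptivity counts rounds and query complexity counts value queries. Independence queries are counted separately and may be sequential.

**Notation.** The algorithm is given $p$, $n=|V|$, and a bound $r$ on the size of feasible sets, with $2\le r\le n$. We write $\log$ for $\log_2$, and we set $\lambda=\log n/\log r$, so that $R=\lceil\log n/\log(2p\lambda)\rceil$. The notation $O_\varepsilon$ hides factors polynomial in $1/\varepsilon$. We denote an optimal solution by $\mathrm{OPT}$. Our algorithms first discard all points $e$ with $\{e\}\notin\mathcal I$.

For feasible $S$, let $\mathrm{cl}(S)=S\cup\{e:S+e\notin\mathcal I\}$. This set grows with $S$. The points of our solutions carry positive *labels*. We write $\sigma(S)$ for the sum of the labels in $S$, and $S_{\ge x}$ for the points of $S$ with label at least $x$. The *blocking level* of $e$ is
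$$\theta_S(e)=\max\{x>0: e\in \mathrm{cl}(S_{\ge x})\},$$
or $0$ if there is no such $x$. Thus, for $x>0$, we have $e\in\mathrm{cl}(S_{\ge x})$ if and only if $x\le\theta_S(e)$.

## 3 Algorithms

We use two algorithms that share a sampling rule. Both take an accuracy $\varepsilon\le1/100$ with $1/\varepsilon$ an integer. Both first compute $\Delta=\max_e f(\{e\})$, and return $\emptyset$ if $\Delta=0$.

Define thresholds $\sigma_j=(1-\varepsilon)^j\Delta$, and let $\ell$ be the least index with $\sigma_\ell\le\varepsilon^2\Delta/r$. A *pair* is an element $(e,j)$ of $V\times\{0,\dots,\ell\}$. Pairs are scanned by increasing $j$, with ties broken by a fixed order of $V$.

**The sampling rule.** The rule has parameters $L\ge2$, $\gamma\le1/2$ and $\kappa\le1$. Every pair has a *rate* $z_{e,j}$, initially $\varepsilon/n$. Each round proceeds as follows.

- A pair $(e,j)$ is *active* if $\sum_{i\le j}z_{e,i}\le\kappa$. Each active pair is *drawn* independently with probability $z_{e,j}$.
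- The algorithm declares some active pairs *open*. Informally, these are the pairs that it would use if they were drawn.
- The rates of open pairs are multiplied by $L$. All other rates are multiplied by $1-\gamma$.

After about $\log n/(\gamma\log L)$ rounds, no pair has been open in more than a small fraction of the rounds. The cost is a sample that may be $L/\gamma$ times heavier than its useful part. The two algorithms absorb this cost in different ways.

**WIDE-SAMPLING.** When $p$ is large, we can afford to measure marginal values against a union of about $\varepsilon p$ feasible sets. This allows $L$ to be proportional to $p$.

> **Algorithm 1: WIDE-SAMPLING**
>
> Set $L=\varepsilon^3p$, $\gamma=\kappa=\varepsilon$, $m=\lceil\varepsilon p\rceil$ and $N=\lceil\varepsilon^{-1}(1+\log_L(n/\varepsilon))\rceil$. Repeat $N$ times:
>
> 1. Let $A_1,\dots,A_m,C,S$ be empty, and draw pairs.
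> 2. Scan the drawn pairs $(e,j)$. If $e\notin C$ and $A_i+e\in\mathcal I$ for some $i$, add $e$ with label $\sigma_j$ to $C$ and to the first such $A_i$.
> 3. In one round, query $f$ on all prefixes of $C$ and on all sets $C+e$.
> 4. Scan $C$ in insertion order. Add $e$ to $S$, with the same label, if $S+e\in\mathcal I$ and $f(e\mid C_{<e})$ is at least that label. Here $C_{<e}$ is the prefix of $C$ before $e$.
> 5. Declare an active pair $(e,j)$ open if $f(e\mid C)\ge\sigma_j>\max\{\theta_S(e),\min_i\theta_{A_i}(e)\}$. Update the rates.
>
> Return the best among $\emptyset$, the singletons, and all sets $S$ and $A_i$ that were built.

**STAGGERED-SAMPLING.** This algorithm works for every $p$. It builds $T$ solutions in a pipeline: solution $t$ works on threshold $\sigma_j$ during phase $t+j$. It *buys* the useful points of each sample, and keeps the rest only with a small probability $\delta$.

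Every point also has a *price*, which rises when the point is bought. Prices prevent a point from appearing in too many solutions. Moreover, the prices that are paid compensate for the optimal points that were too expensive to buy.

> **Algorithm 2: STAGGERED-SAMPLING**, with an integer parameter $L\ge2$
>
> Set $\gamma=\varepsilon^4$, $\kappa=\varepsilon^2$, $\eta=\varepsilon^3$, $\delta=\varepsilon^{10}/L$ and $J=L/\varepsilon^{11}$. Let $T$ be the least integer with
> $$\varepsilon T\ge \ell+1+\eta^{-1}\ln(r/\eta)\quad\text{and}\quad \gamma JT\ge1+\log_L(n/\varepsilon).$$
> Set $S_t=C_t=\emptyset$ for $t\in[T]$, and $\pi_e=\eta\Delta/r$ for $e\in V$. For each phase $u=1,\dots,T+\ell$:
>
> 1. Repeat the following round $J$ times. Draw pairs. For $j=0,\dots,\ell$, run STEP$(u-j,j)$ if $u-j\in[T]$. Update the rates.
> 2. Multiply all prices by $\exp(-\eta/(p+1))$.
>
> Return the best among $\emptyset$, the singletons, and all sets $S_t$ and $C_t$.
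>
> **STEP$(t,j)$.** Set $D\gets C_t$. Scan the points $e\in V$. If $(e,j)$ is active and $e\notin\mathrm{cl}(D)$, do the following:
>
> - If $f(e\mid D)\ge\sigma_j+\pi_e$, declare $(e,j)$ open.
> - If $(e,j)$ is drawn, add $e$ to $D$ with label $\sigma_j$.
> - If $(e,j)$ is open and drawn, *buy* $e$ at price $\pi_e$: add it to $S_t$ and $C_t$ with label $\sigma_j$, and then multiply $\pi_e$ by $\exp(\eta)$.
>
> After the scan, independently with probability $\delta$, *mark* the step and set $C_t\gets D$.

Within a step, the growth of $D$ does not depend on values or prices. The steps of one round concern different solutions. Hence all their queries $f(D)$ and $f(D+e)$ can be made in a single batch.

## 4 Analysis for $p$-Systems

Our main result is the following.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a randomized algorithm for Problem 1 whose output $\Omega^*\in\mathcal I$ satisfies*
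$$f(\mathrm{OPT})\le(1+\varepsilon)\,\frac{(p+1)^2}{p}\;\mathbb E[f(\Omega^*)].$$
*If $f$ is monotone, the factor improves to $(1+\varepsilon)(p+1)$. The algorithm always uses $O_\varepsilon(R)$ rounds and $O_\varepsilon(nR\log r)$ value queries.*

Appendix D derives the theorem from two lemmas, which are proved in Appendices B and C. In both lemmas, $\varepsilon$ is as in Section 3.

**Lemma 1.** *Let $p\ge\varepsilon^{-4}$. The output $\Omega^*$ of Algorithm 1 satisfies*
$$(1-6\varepsilon)f(\mathrm{OPT})\le(1+6\varepsilon)\,p\,\mathbb E[f(\Omega^*)].$$
*The algorithm uses $O(\varepsilon^{-1}\lceil\log n/\log p\rceil)$ rounds of $O(n)$ queries each.*

**Lemma 2.** *For every $p\ge1$, the output $\Omega^*$ of Algorithm 2 satisfies*
$$\Big(\frac p{p+1}-13\varepsilon\Big)f(\mathrm{OPT})\le(1+6\varepsilon)(p+1)\,\mathbb E[f(\Omega^*)].$$
*If $f$ is monotone, $p/(p+1)$ may be replaced by $1$. The algorithm uses $O_\varepsilon(L\log r+\log n/\log L)$ rounds of $O_\varepsilon(n\log r)$ queries each.*

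We have not optimized the dependence on $\varepsilon$ in Lemma 2. It is roughly $\varepsilon^{-15}$ for the rounds, compared with $\varepsilon^{-2}$ in Quinzan et al. (2021).

The next theorem shows that the dependence on $n$, $r$ and $p$ cannot be improved, even for a much weaker ratio.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $c,K>0$ such that the following holds. Let $p\ge2$ and $(p\log n)^K\le r\le n$. Consider a randomized algorithm for Problem 1 that uses fewer than $cR$ rounds and at most $n^{(\log n)/2}$ calls to the two oracles. Then there is an instance with parameters $n,r,p$ and a monotone objective on which its output $\Omega$ satisfies*
$$f(\mathrm{OPT})>(1-\varepsilon)\,p^2\;\mathbb E[f(\Omega)].$$

The proof is in Appendix E. In this range of parameters, every ratio between $(1+\varepsilon)(p+1)^2/p$ and $(1-\varepsilon)p^2$ therefore has adaptive complexity $\Theta(R)$, for fixed $\varepsilon$. For small $\varepsilon$, this interval is non-empty for all $p\ge3$. For monotone objectives it starts at $(1+\varepsilon)(p+1)$, and it is non-empty for all $p\ge2$.

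## 5 Analysis for $p$-extendible Systems

Every $p$-extendible system is a $p$-system, so Theorem 1 applies. It gives the ratio $(1+\varepsilon)(p+1)^2/p$ that Quinzan et al. (2021) state for this smaller class, with $O(R)$ rounds in place of $O(\log n\log^2r)$. We do not claim the lower bound of Theorem 2 for this class.

## 6 Query Complexity of the Independence Oracle

In one round, Algorithm 1 tests each pair against $O(m)$ sets, and Algorithm 2 tests each pair at most once. The algorithm of Theorem 1 thus makes $O_\varepsilon(pnR\log r)$ independence queries. We make no claim about the parallel depth of these queries. Theorem 2 holds even if they are all sequential.

## 7 Conclusion

We have determined the adaptivity of submodular maximization on $p$-systems up to a constant factor, for a range of ratios from about $p+2$ to about $p^2$. Our results leave open the best dependence on $\varepsilon$, and whether $p$-extendible systems admit fewer rounds.

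# Appendix

## A Notation

Let $\Lambda=\mathbb E[f(\Omega^*)]$. Both algorithms consider all singletons, so $\Delta\le\Lambda\le f(\mathrm{OPT})$.

Fix an order of $\mathrm{OPT}$. Let $w_o$ be the marginal value of $o\in\mathrm{OPT}$ with respect to its predecessors. By submodularity and optimality, $w_o\ge f(o\mid \mathrm{OPT}\setminus\{o\})\ge0$. Also $w_o\le\Delta$ and $\sum_ow_o\le f(\mathrm{OPT})$. Adding the points of $\mathrm{OPT}$ in order to any set $C$ gives
$$f(C\cup \mathrm{OPT})\le f(C)+\sum_{o\in \mathrm{OPT}}\min\{w_o,f(o\mid C)\}.\tag{1}$$
The terms with $o\in C$ are zero.

Within a round, $z_{e,j}$ denotes the rate before the update. We put $M(e)=\sum_jz_{e,j}\sigma_j$ and $M=\sum_eM(e)$.

## B Proof of Lemma 1

### B.1 Preliminary Results

**Lemma 3** (Buchbinder et al., 2014, Lemma 2.2). *Let $g$ be non-negative and submodular. If a random set $C$ contains each point with probability at most $q$, not necessarily independently, then $\mathbb E[g(C)]\ge(1-q)g(\emptyset)$.*

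We apply this lemma to $g(C)=f(C\cup\mathrm{OPT})$. The next lemma is the classical charging argument for the greedy algorithm (Fisher et al., 1978).

**Lemma 4.** *Every labelled feasible set $S$ satisfies $\sum_{o\in\mathrm{OPT}}\theta_S(o)\le p\,\sigma(S)$.*

*Proof.* For $x>0$, the set $S_{\ge x}$ is a base of $\mathrm{cl}(S_{\ge x})$. The feasible set $\mathrm{OPT}\cap\mathrm{cl}(S_{\ge x})$ extends to another base of it. So $|\{o:\theta_S(o)\ge x\}|\le p|S_{\ge x}|$. Integrate over $x$. ∎

### B.2 Additional Lemmas

**Lemma 5.** *Run the sampling rule for $N\ge\gamma^{-1}(1+\log_L(n/\varepsilon))$ rounds. Then:*

*(a) every pair is open in at most $3\gamma N$ rounds;*

*(b) $\gamma\sum_{\rm rounds}M\le\Delta+L\sum_{\rm rounds}\sum_{(e,j)\text{ open}}z_{e,j}\sigma_j$;*

*(c) if $(e,j)$ is inactive in a round, then $\sigma_j\le M(e)/\kappa$ in that round;*

*(d) in each round, given the past, some pair of a fixed point $e$ is drawn with probability at most $\kappa$.*

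*Proof.* (a) An open pair has rate at most $\kappa\le1$, so no rate ever exceeds $L$. We have $1-\gamma\ge4^{-\gamma}$ for $\gamma\le1/2$. A pair that is open $s$ times thus satisfies $(\varepsilon/n)L^s4^{-\gamma N}\le L$. Since $L\ge2$, this gives $s\le1+\log_L(n/\varepsilon)+2\gamma N\le3\gamma N$.

(b) Initially $M\le\varepsilon\sum_j\sigma_j\le\Delta$. The change of $M$ in a round is at most $-\gamma M+L\sum_{\rm open}z_{e,j}\sigma_j$. Sum over the rounds, and use that $M\ge0$ at the end.

(c) We have $M(e)\ge\sigma_j\sum_{i\le j}z_{e,i}>\kappa\sigma_j$.

(d) The rates of the active pairs of $e$ sum to at most $\kappa$. ∎

### B.3 Proof of Lemma 1

Since $p\ge\varepsilon^{-4}$, we have $L\ge p^{1/4}\ge1/\varepsilon$. This gives the bound on the rounds. An iteration makes $O(n)$ queries, including those for the non-empty sets $A_i$. The value $f(S)$ can be queried in the following round.

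*The weight of the sample.* Fix an iteration and condition on the earlier ones. For the analysis, run lines 2 and 4 together in one scan of all pairs, and reveal each draw at the turn of its pair.

Call an active pair *ready* if its point would enter $S$ at its turn, were the pair drawn. Readiness depends only on earlier draws. Hence
$$\mathbb E\sum_{\rm ready}z_{e,j}\sigma_j=\mathbb E[\sigma(S)].$$

Every open pair $(e,j)$ is ready. Indeed, $f(e\mid C)\ge\sigma_j>0$ implies that $e\notin C$, and that $e$ has marginal value at least $\sigma_j$ with respect to every prefix of $C$. At the turn of the pair, all labels assigned so far are at least $\sigma_j$. So the condition on the blocking levels implies that $e$ can be added to the current $S$ and to some current $A_i$.

By submodularity and line 4, $\sigma(S)\le f(S)\le f(\Omega^*)$. Lemma 5(b) now yields
$$\frac1N\,\mathbb E\sum_{\rm rounds}M\le\frac{(1+L)\Lambda}{\varepsilon}\le2\varepsilon^2p\Lambda.\tag{2}$$

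*The optimal points.* Fix an iteration and a point $o\in\mathrm{OPT}$. Let $g_o=\min\{w_o,f(o\mid C)\}$ and
$$b_o=\theta_S(o)+\min_i\theta_{A_i}(o)+M(o)/\kappa+\sigma_\ell .$$
By Lemma 5(c) and line 5, every pair $(o,j)$ with $b_o<\sigma_j\le g_o$ is open. We claim that
$$(1-\varepsilon)g_o\le b_o+\sum_{j:\ \sigma_j\le w_o,\ (o,j)\text{ open}}(\sigma_j-\sigma_{j+1}).\tag{3}$$
This is clear if $g_o\le b_o$. Otherwise, let $j_1\le j_2\le\ell$ be the first indices with $\sigma_{j_1}\le g_o$ and $\sigma_{j_2}\le b_o$. Then $\sigma_{j_1}\ge(1-\varepsilon)g_o$, and the pairs $(o,j)$ with $j_1\le j<j_2$ are open. Telescoping gives (3).

By Lemma 5(a), the average of the sum in (3) over the iterations is at most $3\varepsilon w_o$.

Next we bound the terms $b_o$. We replace the minimum over $i$ by the average and apply Lemma 4:
$$\sum_ob_o\le p\,\sigma(S)+\frac pm\,\sigma(C)+\frac M\varepsilon+\varepsilon f(\mathrm{OPT}).$$
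We have $\mathbb E[\sigma(C)]\le\mathbb E[M]$ and $p/m\le1/\varepsilon$. By (2), the expected average of $\sum_ob_o$ is at most $(1+4\varepsilon)p\Lambda+\varepsilon f(\mathrm{OPT})$.

*Conclusion.* In every iteration, Lemmas 3 and 5(d) give $\mathbb E[f(C\cup\mathrm{OPT})]\ge(1-\varepsilon)f(\mathrm{OPT})$. Subadditivity gives $\mathbb E[f(C)]\le\sum_i\mathbb E[f(A_i)]\le m\Lambda\le2\varepsilon p\Lambda$. Averaging (1) and (3), we obtain
$$(1-\varepsilon)^2f(\mathrm{OPT})\le2\varepsilon p\Lambda+(1+4\varepsilon)p\Lambda+4\varepsilon f(\mathrm{OPT}).$$
The lemma follows. ∎

## C Proof of Lemma 2

### C.1 Preliminary Results

Algorithm 2 runs the sampling rule for $N=J(T+\ell)\le2JT$ rounds. Lemma 5 applies by the choice of $T$. We use the following consequences of the parameter choice:
$$\delta J=1/\varepsilon,\qquad \delta N\le2T/\varepsilon,\qquad \varepsilon T\ge1 .$$

During a step of solution $t$, we have $S_t\subseteq C_t\subseteq D\in\mathcal I$. The sets $S_t$ and $C_t$ only grow. Unless stated otherwise, $S_t$ and $C_t$ denote the final sets.

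When a point is bought, its marginal value with respect to the current $S_t$ is at least its label plus its price. So, if $\Pi$ is the sum of all prices paid,
$$\sum_t\sigma(S_t)+\Pi\le\sum_tf(S_t)\le Tf(\Omega^*).\tag{4}$$

The mark of a step is independent of everything that precedes it. Hence, for any quantity $X$ that is determined by the end of the scan of that step,
$$\mathbb E[X\cdot\mathbf 1\{\text{the step is marked}\}]=\delta\,\mathbb E[X].\tag{5}$$

### C.2 Additional Lemmas

Let $\pi_e(u)$ be the price of $e$ at the end of phase $u$, just before it is lowered. This is its largest price in that phase.

**Lemma 6.** *(a) Every point is bought at most $(\frac1{p+1}+\varepsilon)T$ times.*

*(b) For $o\in\mathrm{OPT}$, let $P_o$ be the sum of $\min\{w_o,\text{price paid}\}$ over all purchases of $o$. Then*
$$\sum_u\min\{w_o,\pi_o(u)\}\le\exp(2\eta)(p+1)(P_o+\Delta/r).$$

*Proof.* (a) A point is bought only at a price of at most $\Delta$. At its $s$-th purchase, its price is at least
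$$\frac{\eta\Delta}{r}\exp\Big(\eta(s-1)-\frac{\eta(T+\ell)}{p+1}\Big).$$
Thus $s\le1+(T+\ell)/(p+1)+\eta^{-1}\ln(r/\eta)\le T/(p+1)+\varepsilon T$.

(b) Consider the potential $\Phi=\int_0^{\pi_o}\min\{w_o,x\}\,dx/x$. It is non-negative, and initially it is at most $\eta\Delta/r$. A purchase at price $\pi$ raises it by at most $\eta\exp(\eta)\min\{w_o,\pi\}$. The end of phase $u$ lowers it by at least $\frac{\eta}{p+1}\exp(-\eta)\min\{w_o,\pi_o(u)\}$. Summing these changes proves the claim. ∎

**Lemma 7.** *We have*
$$\mathbb E\sum_t\sigma(C_t\setminus S_t)\le\delta\,\mathbb E\sum_{\rm rounds}M\le2\varepsilon^6T\Lambda$$
*and*
$$\frac1T\sum_t\mathbb E[f(C_t\cup\mathrm{OPT})]\ge\Big(\frac p{p+1}-3\varepsilon\Big)f(\mathrm{OPT}).$$

*Proof.* Reveal the draws in scan order. Whether a pair is open is decided before its own draw is revealed. A purchase occurs exactly when a pair is open and drawn. By (4),
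$$\mathbb E\sum_{\rm rounds}\sum_{\rm open}z_{e,j}\sigma_j=\mathbb E\sum_t\sigma(S_t)\le T\Lambda.$$
Lemma 5(b) then gives $\delta\,\mathbb E\sum_{\rm rounds} M\le2\delta LT\Lambda/\gamma=2\varepsilon^6T\Lambda$. Every point of $C_t\setminus S_t$ comes from a pair drawn in a marked step, so (5) completes the first claim.

By (5) and Lemma 5(d), a fixed point lies in at most $\delta\kappa N\le2\varepsilon T$ of the sets $C_t\setminus S_t$ in expectation. Choose $t$ uniformly from $[T]$. By Lemma 6(a), the set $C_t$ contains each point with probability at most $\frac1{p+1}+3\varepsilon$. Now apply Lemma 3. ∎

Call $o\in\mathrm{OPT}$ *heavy* if $w_o\ge\varepsilon\Delta/r$. The *window* of a heavy point is
$$W_o=\{j:\varepsilon w_o<\sigma_j\le w_o\}.$$
Since $\sigma_\ell\le\varepsilon w_o$, this is a non-empty interval of $\{0,\dots,\ell-1\}$. Its first threshold is at least $(1-\varepsilon)w_o$. Its size is at most $1+\varepsilon^{-1}\ln(1/\varepsilon)\le\varepsilon^{-2}$. Let $j_o$ be its last index.

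Solution $t$ is *good for $o$* if, for every $j\in W_o$, there is a marked execution of STEP$(t,j)$ in which $(o,j)$ is active and not open. Let $B_o$ be the number of solutions that are not good for $o$.

**Lemma 8.** $\ \mathbb E\sum_{o\text{ heavy}}w_oB_o\le7\varepsilon Tf(\mathrm{OPT})+2\varepsilon T\Lambda$.

*Proof.* If $t$ is not good for $o$, then one of three events occurs for some $j\in W_o$.

1. *No execution of STEP$(t,j)$ is marked.* This has probability $(1-\delta)^J\le\exp(-1/\varepsilon)\le\varepsilon^3$. These events contribute at most $\varepsilon T$ to $\mathbb E[B_o]$.

2. *The pair $(o,j)$ is open in a marked execution.* By (5) and Lemma 5(a), these events contribute at most $\delta\cdot\varepsilon^{-2}\cdot3\gamma N\le6\varepsilon T$ to $\mathbb E[B_o]$.

3. *The pair $(o,j)$ is inactive in a marked execution.* If $j\in W_o$ and $(o,j)$ is inactive, Lemma 5(c) gives $w_o\le\sigma_j/\varepsilon\le\varepsilon^{-3}M(o)$. So in each round, $w_o$ times the number of such $j$ is at most $\varepsilon^{-5}M(o)$. By (5) and Lemma 7, these events contribute at most $\varepsilon^{-5}\delta\,\mathbb E\sum_{\rm rounds} M\le2\varepsilon T\Lambda$ to the whole weighted sum.

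Add the three bounds, using $\sum_ow_o\le f(\mathrm{OPT})$. ∎

For heavy $o$, define
$$g_{t,o}=\begin{cases}\min\{w_o,f(o\mid C_t)\}&\text{if }o\notin S_t,\\ \min\{w_o,\text{price paid for }o\text{ by solution }t\}&\text{if }o\in S_t.\end{cases}$$

**Lemma 9.** *If $t$ is good for a heavy point $o$, then*
$$g_{t,o}\le\theta_{C_t}(o)+2\varepsilon w_o+\exp(\varepsilon)\min\{w_o,\pi_o(t+j_o)\}.$$

*Proof.* Write $\theta=\theta_{C_t}(o)$. If $\theta$ is at least the first threshold of $W_o$, then $g_{t,o}\le w_o\le\theta+\varepsilon w_o$.

Otherwise, let $j$ be the last index of $W_o$ with $\sigma_j>\theta$. Then $\sigma_{j+1}\le\max\{\theta,\varepsilon w_o\}$, so
$$\sigma_j=\sigma_{j+1}+\varepsilon\sigma_j\le\theta+2\varepsilon w_o.$$
Take a marked execution of STEP$(t,j)$ in which $(o,j)$ is active and not open. Let $D$ be the current set at the turn of $o$. The step is marked, so $D\subseteq(C_t)_{\ge\sigma_j}$. Since $\sigma_j>\theta$, we get $o\notin\mathrm{cl}(D)$. As the pair is not open,
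$$f(o\mid D)<\sigma_j+\pi_o(t+j).$$

We check that $g_{t,o}\le\sigma_j+\pi_o(t+j)$ in all cases.

- If $o\notin C_t$, then $f(o\mid C_t)\le f(o\mid D)$.
- If $o\in C_t\setminus S_t$, then $g_{t,o}=0$.
- If $o\in S_t$, its label is at most $\theta<\sigma_j$. So it was bought in a later phase, when the current set was some $D'\supseteq D$. The price paid was at most $f(o\mid D')\le f(o\mid D)$.

Since also $g_{t,o}\le w_o$, we get $g_{t,o}\le\sigma_j+\min\{w_o,\pi_o(t+j)\}$.

Finally, the price is lowered at most $\varepsilon^{-2}$ times between phases $t+j$ and $t+j_o$. Hence $\pi_o(t+j)\le\exp(\eta\varepsilon^{-2})\pi_o(t+j_o)=\exp(\varepsilon)\pi_o(t+j_o)$. ∎

### C.3 Proof of Lemma 2

The points that are not heavy contribute at most $\varepsilon\Delta\le\varepsilon f(\mathrm{OPT})$ to (1). For heavy $o$, we have $\sum_{t:\,o\in S_t}g_{t,o}=P_o$. Summing (1) over the sets $C_t$ therefore gives
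$$\sum_tf(C_t\cup\mathrm{OPT})\le Tf(\Omega^*)+\varepsilon Tf(\mathrm{OPT})+\sum_{o\text{ heavy}}\Big(\sum_tg_{t,o}-P_o\Big).\tag{6}$$

Let $\rho=\exp(2\varepsilon)(p+1)$. We use Lemma 9 for the good solutions, and $g_{t,o}\le w_o$ for the others. The phases $t+j_o$ are distinct for distinct $t$, so Lemma 6(b) yields
$$\sum_tg_{t,o}\le\sum_t\theta_{C_t}(o)+2\varepsilon Tw_o+\rho\,(P_o+\Delta/r)+w_oB_o .$$
By Lemma 4 and $\sum_oP_o\le\Pi$, the last sum in (6) is at most
$$p\sum_t\sigma(S_t)+(\rho-1)\Pi+p\sum_t\sigma(C_t\setminus S_t)+2\varepsilon Tf(\mathrm{OPT})+\rho\Delta+\sum_{o\text{ heavy}}w_oB_o .$$
Since $\rho-1\ge p$, inequality (4) bounds the sum of the first two terms by $(\rho-1)Tf(\Omega^*)$.

We take expectations, divide by $T$, and use Lemmas 7 and 8 together with $\Delta/T\le\varepsilon\Lambda$. This gives
$$\frac1T\sum_t\mathbb E[f(C_t\cup\mathrm{OPT})]\le\big((1+\varepsilon)\rho+2\varepsilon^6p+2\varepsilon\big)\Lambda+10\varepsilon f(\mathrm{OPT}).$$
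The coefficient of $\Lambda$ is at most $(1+6\varepsilon)(p+1)$. By Lemma 7, the left side is at least $(\frac p{p+1}-3\varepsilon)f(\mathrm{OPT})$. If $f$ is monotone, it is at least $f(\mathrm{OPT})$. This proves the approximation guarantee.

Since $\ell=O_\varepsilon(\log r)$, the choice of $T$ gives $N=O_\varepsilon(L\log r+\log n/\log L)$. A round has at most $\ell+1$ steps, with $O(n)$ queries each. The values $f(S_t)$ and $f(C_t)$ are queried in the round after solution $t$ is finished. ∎

## D Proof of Theorem 1

We run our algorithms with accuracy $\varepsilon'=1/\lceil100/\varepsilon\rceil$. Since $p/(p+1)\ge1/2$ and $(1+6\varepsilon')/(1-26\varepsilon')\le1+\varepsilon$, Lemmas 1 and 2 both give the required ratios.

If $p\ge\max\{(\varepsilon')^{-4},\lambda\}$, we use Algorithm 1. Then $2p\lambda\le p^3$, so $\lceil\log n/\log p\rceil\le3R$.

Otherwise, we use Algorithm 2 with $L=\lceil2\sqrt\lambda\rceil$. Then $L\log r\le3\log n/\sqrt\lambda$ and $\log L\ge\frac12\log(2\lambda)$. So the algorithm uses $O_\varepsilon(\log n/\log(2\lambda))$ rounds. The upper bound on $p$ gives $\log(2p\lambda)=O_\varepsilon(\log(2\lambda))$. Hence the number of rounds is $O_\varepsilon(R)$.

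In both cases, a round has $O_\varepsilon(n\log r)$ queries. ∎

## E Proof of Theorem 2

The instance consists of blocks, each split into hidden layers. A round reveals one more layer in each block, and independence queries reveal nothing further. A solution needs many layers to gain much value in a block. The constraint, however, lets it make little use of the layers that it has already passed in earlier blocks.

### E.1 The Instance

Assume that $1/\varepsilon\ge2$ is an integer. We prove that $\mathbb E[f(\Omega)]\le(1+8\varepsilon)f(\mathrm{OPT})/p^2$. The theorem follows by rescaling $\varepsilon$. Set
$$a=\frac{\varepsilon}{p^2\lceil\lambda\rceil},\qquad b=\frac{1+\varepsilon}p,\qquad A=1+\frac p\varepsilon,\qquad B=\frac6{a^2},\qquad k=\frac{\lceil\log^2n\rceil}{a\varepsilon},$$
$$h=\Big\lceil\frac{\log r}{4\log B}\Big\rceil,\qquad H=\Big\lceil\frac{\log n}{4\log B}\Big\rceil,\qquad k_i=kA^{i-1}\quad(i\in[h]).$$
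We have $a<b<1$ and $2\le A\le B$. The numbers $1/a$, $k_i$, $ak_i$, $bk_i$ and $b^2k_i$ are integers. Since $H\le\lceil\lambda\rceil h$, we have $aH\le\varepsilon h/p^2$.

As $\lambda\le\log n$, we can choose $K=K(\varepsilon)$ so that $2kB\le(p\log n)^{K/2}\le\sqrt r$. In particular $2p\lambda\le n$. Since $\log B=O_\varepsilon(\log(2p\lambda))$, there is $c=c(\varepsilon)>0$ with $H\ge cR$.

The ground set consists of disjoint *blocks* $V_1,\dots,V_h$ with $|V_i|=k_iB^H$. We have
$$\sum_ik_i\le2kr^{1/4}\le r,\qquad \sum_i|V_i|\le2kr^{1/4}\cdot Bn^{1/4}\le n.$$
We pad the ground set to size $n$ with points that belong to no feasible set and do not affect $f$. We ignore these points below.

In each block, independently, choose a uniformly random chain
$$V_i=U_{i,0}\supset U_{i,1}\supset\dots\supset U_{i,H},\qquad |U_{i,d}|=k_iB^{H-d}.$$
For a set $S$, write $S_i=S\cap V_i$ and $y_{i,d}=|S\cap U_{i,d}|/k_i$. For $t\in[H]$, define
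$$f_t(S)=\sum_{i=1}^h\min\Big\{1,\ ay_{i,0}+y_{i,t}+\sum_{d=1}^t\min\{a,\ y_{i,d-1}-y_{i,d}\}\Big\}.$$
The objective is $f=f_H$. It is built from non-negative modular functions by sums and truncations. It is therefore monotone and submodular.

A set $S$ is feasible if it satisfies two conditions.

- **(F1)** For every $i$, we have $y_{i,0}\le b$ or $S_i\subseteq U_{i,H}$.
- **(F2)** For all $i<i'$ and $d\in[H]$, we have $y_{i,d}\le a$ or $y_{i',0}-y_{i',d}\le b^2$.

Both conditions are closed under taking subsets. A feasible set has $|S_i|\le k_i$ for all $i$, so its size is at most $r$. The set $\bigcup_iU_{i,H}$ is feasible and has value $h$. Hence $f(\mathrm{OPT})=h$.

### E.2 Additional Lemmas

**Lemma 10.** *The feasible sets form a $p$-system.*

*Proof.* If $S$ and $Y$ are bases of the same set, then $Y\subseteq\mathrm{cl}(S)$. So it suffices to show $|Y|\le p|S|$ for all feasible $S$ and $Y$ with $Y\subseteq\mathrm{cl}(S)$.

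Let $e\in V_i$ be such that $S+e$ is infeasible. By integrality, one of the following holds.

1. (F1) fails. Then $|S_i|\ge bk_i$.
2. (F2) fails with $i$ as the later block. Then $|S_i|\ge b^2k_i$. Moreover, adding $e$ raised some $y_{i,0}-y_{i,d}$, so $e\notin U_{i,H}$.
3. (F2) fails with $i$ as the earlier block. Then $|S_{i'}|>b^2k_{i'}$ for some $i'>i$.

Let $s$ be the largest index with $|S_s|\ge b^2k_s$. If there is none, then $\mathrm{cl}(S)=S$ and we are done.

For $i>s$, none of the three cases is possible, so $Y_i\subseteq S_i$. For the blocks before $s$,
$$\sum_{i<s}|Y_i|\le\frac{k_s}{A-1}\le\frac{|S_s|}{b^2(A-1)}\le\frac{\varepsilon p}{1+\varepsilon}|S_s| .$$

It remains to show $|Y_s|\le|S_s|/b=\frac p{1+\varepsilon}|S_s|$. If $|S_s|\ge bk_s$, this follows from $|Y_s|\le k_s$. Otherwise, only case 2 is possible in block $s$. Then either $Y_s\subseteq S_s$, or $Y_s\not\subseteq U_{s,H}$. In the latter case, (F1) gives $|Y_s|\le bk_s\le|S_s|/b$.

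Adding the bounds gives $|Y|\le p|S_s|+\sum_{i>s}|S_i|\le p|S|$. ∎

**Lemma 11.** *If $S$ is feasible and $y_{i,H}\le a$ for all $i$, then $f(S)\le(1+7\varepsilon)h/p^2$.*

*Proof.* Let $d_i$ be the largest $d\in[H]$ such that $y_{i',d}>a$ for some $i'\le i$, and let $d_i=0$ if there is none. Then $0=d_0\le d_1\le\dots\le d_h\le H-1$. We bound the terms of $f(S)$ that belong to block $i$.

- The term $ay_{i,0}$ is at most $a$.
- The terms with $d\le d_{i-1}$ sum to at most $y_{i,0}-y_{i,d_{i-1}}$. By (F2), this is at most $b^2$.
- The terms with $d_{i-1}<d\le d_i+1$ sum to at most $a(d_i-d_{i-1}+1)$.
- The remaining terms, together with $y_{i,H}$, sum to at most $y_{i,d_i+1}\le a$.

Summing over the blocks gives
$$f(S)\le h(b^2+3a)+aH\le\big((1+\varepsilon)^2+4\varepsilon\big)\frac h{p^2}\le(1+7\varepsilon)\frac h{p^2}.\qquad∎$$

For $0\le t<H$, call $S$ *$t$-typical* if every block $i$ has $y_{i,0}>1/a$ or $y_{i,t+1}\le a$. Let $\mathcal U_t$ denote the collection of all $U_{i,d}$ with $d\le t$.

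Let $\mathcal I_t$ be the family of sets that have $y_{i,0}\le b$ for all $i$ and satisfy (F2) for all $d\le t$. Note that $\mathcal I_t$ is determined by $\mathcal U_t$, and $f_{t+1}$ is determined by $\mathcal U_{t+1}$.

**Lemma 12.** *(a) Given $\mathcal U_t$, a fixed set fails to be $t$-typical with probability at most $h2^{-ak}$.*

*(b) If $S$ is $t$-typical, then $f(S)=f_{t+1}(S)$, and $S$ is feasible if and only if $S\in\mathcal I_t$.*

*Proof.* (a) Suppose that $|S_i|\le k_i/a$, and let $s=ak_i$. The set $U_{i,t+1}$ is a uniformly random $1/B$ fraction of $U_{i,t}$. So it contains any given $s$ points with probability at most $B^{-s}$. Hence
$$\Pr[y_{i,t+1}>a]\le\binom{k_i/a}{s}B^{-s}\le\Big(\frac{3}{a^2B}\Big)^s=2^{-s}\le2^{-ak}.$$
Take a union bound over the blocks.

(b) If $y_{i,0}>1/a$, block $i$ contributes $1$ to both functions. Otherwise $y_{i,t+1}\le a$. Then no term with $d>t+1$ is truncated, and these terms together with $y_{i,H}$ sum to $y_{i,t+1}$. So $f(S)=f_{t+1}(S)$.

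Now suppose that $y_{i,0}>b$ for some $i$. If $S_i\subseteq U_{i,H}$, then $a<y_{i,t+1}=y_{i,0}\le1$, which contradicts typicality. So (F1) fails, and $S$ is neither feasible nor in $\mathcal I_t$.

If instead $y_{i,0}\le b$ for all $i$, then (F1) holds. Typicality gives $y_{i,d}\le a$ for all $i$ and all $d>t$. So (F2) only needs to be checked for $d\le t$. ∎

### E.3 Proof of Theorem 2

Fix the random choices of the algorithm. It uses at most $H-1$ rounds and at most $Q=n^{(\log n)/2}$ oracle calls. After adding empty rounds, we can split its run into stages $t=0,\dots,H-1$. In stage $t$, it first makes sequential independence queries. It then makes one batch of value queries if $t<H-1$, or returns its output if $t=H-1$.

Consider a simulated run in which stage $t$ is answered according to $\mathcal I_t$ and $f_{t+1}$. We stop the simulation if it exceeds the bounds on calls or rounds. By induction, every set queried or returned in stage $t$ of the simulation is determined by $\mathcal U_t$.

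By Lemma 12(a), all these sets are typical for their stages, except with probability at most
$$(Q+1)\,h\,2^{-ak}\le2n^{(\log n)/2}\cdot n\cdot n^{-2\log n}\le\frac1n\le\frac{\varepsilon}{p^2}.$$
Here we used $ak\ge2\log^2n$ and $n\ge k\ge p^2/\varepsilon^2$.

If all the sets are typical, then all simulated answers are correct by Lemma 12(b). The real run then coincides with the simulation. Its output is feasible and $(H-1)$-typical, so it has $y_{i,H}\le a$ for all $i$. By Lemma 11, its value is at most $(1+7\varepsilon)h/p^2$. In the remaining case, the value is at most $h$. Therefore
$$\mathbb E[f(\Omega)]\le(1+8\varepsilon)\,\frac{h}{p^2}=(1+8\varepsilon)\,\frac{f(\mathrm{OPT})}{p^2},$$
where the expectation is over the chains.

This holds for every outcome of the algorithm's random choices. By averaging, some fixed choice of the chains satisfies the same bound in expectation over the algorithm. ∎
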